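\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Rphi}{\mathcal{R}_\phi}

\title{IQ-Learn without Minimax:\\ A Short Proof of the Inverse soft-Q Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation learning is often posed as a game between a reward and a policy. Garg et al.\ (2021) showed that the game can be solved by maximizing one function of the soft $Q$-values, which is the basis of their method IQ-Learn. Their proof reformulates the game over occupancy measures, applies a minimax theorem, and then carries the min-max and the max-min separately into $Q$-space. We give a direct proof from a contraction, a telescoping sum and one chain of inequalities along a segment of rewards. It uses no minimax theorem, no convexity in the policy and no derivatives, and it handles all concave $\phi$ together under a hypothesis weaker than strong convexity. For non-monotone $\phi$, the saddle point holds on the feasibility region introduced by Garg et al. A one-state example with the $\chi^2$ regularizer shows that it can fail on the whole space.
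\end{abstract}

\section{Introduction}

Maximum entropy inverse reinforcement learning (IRL) imitates an expert by searching for a reward under which the expert does well against every other policy~\cite{ziebart,ho}. The search is a nested optimization, and solving it adversarially is difficult. IQ-Learn~\cite{garg} removes the inner problem by reading both the reward and the policy off a single $Q$-function.

This reduction is justified by the main theorem of~\cite{garg}, which is stated there as Propositions 3.4--3.6 and extended in Appendix C.1. The game in $Q$-policy space has a unique saddle point, and this point solves the IRL problem. The inner minimizer is the softmax policy, and the objective left after substituting it is concave. The original proof starts from the saddle point of Ho and Ermon~\cite{ho}, and so depends on the correspondence between policies and occupancy measures, the concavity of causal entropy, and minimax duality.

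In this work we construct the saddle point directly. The observation behind the proof is that the softmax gives an explicit best response which \emph{varies continuously with the reward}. A classical argument~\cite{ekeland} then shows that any maximizer of the reduced objective is an equilibrium. Convexity in the policy is never needed, and so neither is the machinery that supplies it (Table~\ref{tab}).

Our contributions are:
\begin{itemize}
\item We give a short, self-contained proof of the theorem, including the saddle point in reward space that~\cite{garg} takes from earlier work. The deepest tool is Banach's fixed point theorem.
\item We cover nonsmooth, extended-valued and non-monotone $\phi$ with the same argument, and replace strong convexity by strict convexity and coercivity.
\item We show that the unrestricted saddle point and concavity claims are false for some non-monotone $\phi$. The qualifications in our statements therefore cannot be dropped.
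\end{itemize}

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs, counting those inherited from~\cite{ho}.}
\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & Garg et al.~\cite{garg} & \textbf{Ours}\\
\midrule
Bellman fixed point, telescoping sum, $\mathrm{KL}\ge0$ & \checkmark & \checkmark\\
Continuity of the softmax response & -- & \checkmark\\
Reparameterization of policies by occupancy measures & \checkmark & --\\
Concavity of causal entropy & \checkmark & --\\
Minimax theorem & \checkmark & --\\
(Sub)derivatives of $\phi$ & \checkmark & --\\
Second argument for non-monotone $\phi$ & \checkmark & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\paragraph{Preliminaries}
Fix finite state and action sets $\mathcal S,\mathcal A$, an initial distribution $p_0$, dynamics $\PP$ and a discount $\gamma\in(0,1)$. Let $\Pi$ be the set of stationary stochastic policies. Rewards and $Q$-functions both range over $\Omega=\R^{\mathcal S\times\mathcal A}$, and $\|\cdot\|$ is the sup norm. For $v:\mathcal S\to\R$ we write $(\PP v)(s,a)=\sum_{s'}\PP(s'|s,a)v(s')$. A policy has occupancy measure
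\[
\rho_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a\mid\pi)
\]
and causal entropy $H(\pi)=-\E_{\rho_\pi}[\log\pi]\geq 0$. Both are continuous in $\pi$, as the series is a uniform limit of polynomials. The expert $\pi_E\in\Pi$ has occupancy $\rho_E$. We use the convention $0\cdot(\pm\infty)=0$.

\paragraph{Soft $Q$-functions}
For $Q\in\Omega$ and $\pi\in\Pi$, set
\begin{align*}
V^\pi_Q(s)&=\E_{a\sim\pi(\cdot|s)}[Q(s,a)-\log\pi(a|s)], & \T^\pi Q&=Q-\gamma\PP V^\pi_Q,\\
V^*_Q(s)&=\log\textstyle\sum_a\exp Q(s,a), & \T^*Q&=Q-\gamma\PP V^*_Q.
\end{align*}
The softmax policy is $\pi_Q=\exp(Q-V_Q^*)$. Substituting $Q=V^*_Q+\log\pi_Q$ into $V_Q^\pi$ gives
\begin{equation}\label{eq:kl}
D^\pi_Q(s):=V^*_Q(s)-V^\pi_Q(s)=\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_Q(\cdot|s)\big)\ge0,
\end{equation}
with equality exactly when the two policies agree at $s$. In particular $\T^{\pi_Q}Q=\T^*Q$.

\paragraph{Max Entropy Inverse Reinforcement Learning}
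Let $\phi:\R\to\R\cup\{-\infty\}$ be concave, upper semicontinuous and finite somewhere, and let $g(x)=x-\phi(x)$. The regularizers studied in~\cite{garg} are $\psi(r)=\E_{\rho_E}[g(r)]$. With $\Phi(r)=\E_{\rho_E}[\phi(r)]=\E_{\rho_E}[r]-\psi(r)$, the IRL objective and its two $Q$-space forms are
\[
L(\pi,r)=\Phi(r)-\E_{\rho_\pi}[r]-H(\pi),\qquad
\J(\pi,Q)=L(\pi,\T^\pi Q),\qquad
\J^*(Q)=\J(\pi_Q,Q).
\]
A pair $(\pi,Q)$ in a set $\mathcal G$ is a \emph{saddle point of $\J$ on $\mathcal G$} if $\J(\pi,Q')\le\J(\pi,Q)\le\J(\pi',Q)$ for all $(\pi,Q')$ and $(\pi',Q)$ in $\mathcal G$. Saddle points of $L$ are defined in the same way, on all of $\Pi\times\Omega$.

\section{Saddle Point Framework}
\label{sec:framework}

We begin with two standard facts. Their proofs, and those of the other results in this section, are in Appendix~\ref{app:A}. The first lets us pass between rewards and $Q$-functions.

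\begin{lemma}\label{lem:bij}
The operators $\T^*$ and $\T^\pi$, $\pi\in\Pi$, are bijections of $\Omega$ with continuous inverses.
\end{lemma}

The second measures the cost of departing from the softmax policy.

\begin{lemma}\label{lem:id}
The policy $\pi_Q$ solves max entropy RL for the reward $\T^*Q$, and for all $\pi$ and $Q$,
\begin{align}
\J(\pi,Q)&=\Phi(\T^\pi Q)-(1-\gamma)\E_{p_0}[V^\pi_Q],\label{eq:J}\\
L(\pi,\T^*Q)&=\J^*(Q)+\E_{\rho_\pi}[D^\pi_Q].\label{eq:L}
\end{align}
\end{lemma}

As in Appendix C.1 of~\cite{garg}, let $\Rphi$ be the part of the line on which $\phi$ has not yet begun to decrease, and let $\F$ be the corresponding \emph{feasibility region}:
\[
\Rphi=\{x:\phi(y)\le\phi(x)\text{ for all }y\le x\},\qquad
\F=\{(\pi,Q):\T^\pi Q\text{ takes values in }\Rphi\}.
\]
The set $\Rphi$ is closed downwards: if $y\le z\le x\in\Rphi$, concavity gives $\phi(z)\ge\min\{\phi(y),\phi(x)\}=\phi(y)$. For non-decreasing $\phi$, the region $\F$ is all of $\Pi\times\Omega$.

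In~\cite{garg}, existence and uniqueness come from Proposition 3.1, which assumes that $\psi$ is strongly convex. We need only the following consequence of strong convexity:
\begin{equation}
\psi\text{ is strictly convex on its domain, and }\psi(r)\to\infty\text{ as }\|r\|\to\infty.\tag{A}
\end{equation}
Either half of (A) forces $\rho_E>0$ everywhere, since $\psi$ ignores coordinates outside the support of $\rho_E$.

We can now solve the inner problem over policies.

\begin{prop}\label{prop:inner}
If $(\pi,Q)\in\F$, then $(\pi_Q,Q)\in\F$ and $\J(\pi,Q)\ge\J^*(Q)$. If also $\J^*(Q)$ is finite, and either \textup{(A)} holds or $p_0>0$, then equality holds only for $\pi=\pi_Q$.
\end{prop}

\begin{prop}\label{prop:concave}
If $\phi$ is non-decreasing, then $\J^*(Q)=\min_\pi\J(\pi,Q)$ and $\J^*$ is concave.
\end{prop}

These are Propositions 3.5 and 3.6 of~\cite{garg}, with the monotonicity used in their proofs made explicit. The main result is their Proposition 3.4 together with its extension to general $\phi$.

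\begin{theorem}\label{thm:main}
Under \textup{(A)}, $\J^*$ has a unique maximizer $Q^*$. Let $\pi^*=\pi_{Q^*}$, $r^*=\T^{\pi^*}Q^*$ and $\ell=\J^*(Q^*)$.
\begin{enumerate}
\item[(a)] $(\pi^*,r^*)$ is the unique saddle point of $L$, and its value is $\ell$.
\item[(b)] $\pi^*$ is the unique minimizer of $\sup_Q\J(\pi,Q)$, and the minimum is $\ell$.
\item[(c)] $(\pi^*,Q^*)$ is the unique saddle point of $\J$ on $\F$. No other pair is a saddle point on $\Pi\times\Omega$.
\item[(d)] If $\phi$ is non-decreasing, then $(\pi^*,Q^*)$ is the unique saddle point on $\Pi\times\Omega$, $Q^*$ is the unique maximizer of $\min_\pi\J(\pi,Q)$, and
\[
\max_Q\min_\pi\J(\pi,Q)=\min_\pi\sup_Q\J(\pi,Q)=\max_r\min_\pi L(\pi,r)=\ell.
\]
\end{enumerate}
\end{theorem}

The proof takes a reward $r^*$ that maximizes the reduced objective and moves it slightly towards a competitor $r$. Concavity in the reward shows that the best response to the moved reward holds $r$ to a payoff of at most $\ell$. As the move shrinks, that response tends to $\pi^*$, which must then do the same.

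\section{Choice of Regularizer}
\label{sec:choice}

\subsection{Statistical distances}
Suppose $\rho_E>0$. Then (A) holds whenever $g$ is strictly convex on its domain and tends to $\infty$ in both directions. This is the case for the forward KL, reverse KL, squared Hellinger and Jensen--Shannon choices
\[
\phi(x)=1+\log x,\qquad -e^{-x-1},\qquad \frac{x}{1+x},\qquad \log(2-e^{-x}),
\]
where $\phi=-\infty$ for $x\le0$, $x\le-1$ and $x\le-\log2$ in the first, third and fourth cases. All four are non-decreasing, so part (d) applies. None gives a strongly convex $\psi$, since a strongly concave function cannot be non-decreasing on all of $\R$. The $\chi^2$ choice $\phi(x)=x-cx^2$, $c>0$, also satisfies (A), and has $\Rphi=(-\infty,1/(2c)]$.

Uniqueness requires some hypothesis: for $g=0$, adding a constant to $Q$ leaves $\J$ unchanged. However, our proof uses coercivity only to find a maximizer, and strict convexity only for uniqueness. Without (A), it still shows that every maximizer of $\J^*$ gives a saddle point of $L$. It also gives one of $\J$ on $\F$, provided that $\rho_E>0$ or $\phi$ is non-decreasing. This covers total variation.

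\subsection{Non-monotone $\phi$}
Appendix C.1 of~\cite{garg} argues within $\F$ and concludes that $\J$ has a unique saddle point for every concave $\phi$. Theorem~\ref{thm:main}(c) confirms this on $\F$. On $\Pi\times\Omega$ the statement is false, as are Propositions 3.5 and 3.6 of~\cite{garg} if read without monotonicity.

\begin{prop}\label{prop:counter}
Take one state, $n$ actions, a uniform expert and $\phi(x)=x-cx^2$ with $c>0$, so that $\psi$ is strongly convex.
\begin{enumerate}
\item[(a)] If $c\gamma^2\log n>1$, then $\pi_{Q^*}$ does not minimize $\J(\cdot,Q^*)$, $\J$ has no saddle point on $\Pi\times\Omega$, and $\min_\pi\J(\pi,Q)<\ell$ for every $Q$.
\item[(b)] If $n=2$, then $\J^*$ is not concave.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:B}. Part (a) applies to the Pearson value $c=1/4$ with $\gamma=0.99$ and $n=100$. The reduction used by IQ-Learn is unaffected: by Theorem~\ref{thm:main}, the maximizer of $\J^*$ still solves the IRL problem.

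\section{Related Work}

\textbf{Saddle points in IRL}: The regularized game and its solution by minimax duality are due to Ho and Ermon~\cite{ho}. The closest work to ours is Garg et al.~\cite{garg}, from which we take the theorem, the objectives $\J$ and $\J^*$, the feasibility region, and the monotonicity argument behind Proposition~\ref{prop:inner}. Cundy and Ermon~\cite{cundy} extend the occupancy-measure argument to countably many states. Wulfmeier et al.~\cite{wulfmeier} rewrite $\J^*$ as a regularized likelihood, citing~\cite{garg} for the exchange of min and max. Schlaginhaufen and Kamgarpour~\cite{sk} develop the convex analysis of occupancy measures for general policy regularizers. Zeng et al.~\cite{zeng} prove a duality between maximum likelihood and maximum entropy IRL for linear rewards, and study the likelihood through its gradient.

\textbf{Soft dynamic programming}: Lemma~\ref{lem:bij} is the usual contraction property of soft Bellman operators~\cite{haarnoja}, and Lipschitz dependence on the reward also appears in~\cite{zeng}. The telescoping sum is used in~\cite{nachum,garg}. Equation~\eqref{eq:L} is a form of the soft sub-optimality lemma of Mei et al.~\cite[Lemma 26]{mei}. We include the proofs to keep the argument complete.

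\textbf{Minimax arguments}: The segment argument in Step 2 below is classical. It appears in the existence proof for saddle points in Ekeland and Temam~\cite[Ch.~VI, \S2]{ekeland}, where strict convexity in the minimizing variable provides the best response and controls its limit. Our contribution is to run it with the explicit softmax response, which makes that convexity unnecessary, and to derive all the $Q$-space statements from the resulting pair of inequalities.

\section{Discussion and Outlook}
The saddle point behind IQ-Learn follows from concavity in the reward and continuity of the soft-optimal policy. Monotonicity of $\phi$ matters only when $Q$ is held fixed and the policy varies, because the implied reward $\T^\pi Q$ then changes too. Like the original theorem, our result concerns finite MDPs with the exact expert occupancy, and it says nothing about the convergence of training with function approximation. Since Step 2 needs only a continuous best response, it may also be useful for other policy regularizers and for larger state spaces.

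\appendix

\section{Proofs for Section~\ref{sec:framework}}
\label{app:A}

\subsection{Lemmas and propositions}

\paragraph{Proof for Lemma~\ref{lem:bij}.}
Let $(V,\T)$ be either $(V^*,\T^*)$ or $(V^\pi,\T^\pi)$. The map $Q\mapsto V_Q$ is monotone and commutes with adding constants, so $\|V_Q-V_{Q'}\|\le\|Q-Q'\|$. Hence $Q\mapsto r+\gamma\PP V_Q$ is a contraction, and $\T Q=r$ has exactly one solution. The same bound gives $\|\T Q-\T Q'\|\ge(1-\gamma)\|Q-Q'\|$, so $\T^{-1}$ is continuous. \qed

\paragraph{Proof for Lemma~\ref{lem:id}.}
For any $v:\mathcal S\to\R$, telescoping gives
\begin{equation}\label{eq:tel}
\E_{\rho_\pi}[v-\gamma\PP v]=(1-\gamma)\sum_{t\ge0}\E\big[\gamma^tv(s_t)-\gamma^{t+1}v(s_{t+1})\mid\pi\big]=(1-\gamma)\E_{p_0}[v].
\end{equation}
Since $\E_{\rho_\pi}[Q]+H(\pi)=\E_{\rho_\pi}[V^\pi_Q]$, it follows that
\[
\E_{\rho_\pi}[Q-\gamma\PP v]+H(\pi)=(1-\gamma)\E_{p_0}[v]-\E_{\rho_\pi}[v-V^\pi_Q].
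\]
Taking $v=V^\pi_Q$ gives \eqref{eq:J}, and so $\J^*(Q)=\Phi(\T^*Q)-(1-\gamma)\E_{p_0}[V^*_Q]$. Taking $v=V^*_Q$ then gives \eqref{eq:L}. For this $v$, the left side is the max entropy RL objective with reward $\T^*Q$, and by \eqref{eq:kl} the right side is largest at $\pi_Q$. \qed

\paragraph{Proof for Proposition~\ref{prop:inner}.}
Write $D=D^\pi_Q\ge0$. We have $\T^\pi Q=\T^*Q+\gamma\PP D\ge\T^*Q$, and the left side takes values in $\Rphi$. Hence $(\pi_Q,Q)\in\F$ and $\phi(\T^\pi Q)\ge\phi(\T^*Q)$ pointwise. By \eqref{eq:J},
\[
\J(\pi,Q)\ge\J^*(Q)+(1-\gamma)\E_{p_0}[D]\ge\J^*(Q).
\]
Suppose equality holds with a finite value. Then $\E_{p_0}[D]=0$, which settles the case $p_0>0$. Under (A), $\phi$ is strictly concave on its domain, so it is strictly increasing on the part of its domain in $\Rphi$. As $\rho_E>0$, equality also forces $\PP D=0$. Now \eqref{eq:tel} with $\pi_E$ and $v=D$ gives $\E_{\rho_E}[D]=0$. Thus $D=0$ and $\pi=\pi_Q$. \qed

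\paragraph{Proof for Proposition~\ref{prop:concave}.}
Here $\F=\Pi\times\Omega$, so $\J^*=\min_\pi\J(\pi,\cdot)$ by Proposition~\ref{prop:inner}. Each $\J(\pi,\cdot)$ is concave because $L(\pi,\cdot)$ is concave and $\T^\pi$ is affine. A minimum of concave functions is concave. \qed

\subsection{Proof for Theorem~\ref{thm:main}}

For a reward $r$, let $Q=(\T^*)^{-1}r$ and put $\hat\pi(r)=\pi_Q$ and $F(r)=\J^*(Q)$. By Lemma~\ref{lem:bij}, $\hat\pi$ is continuous, and maximizing $F$ is equivalent to maximizing $\J^*$. By \eqref{eq:L},
\begin{equation}\label{eq:F}
F(r)=L(\hat\pi(r),r)=\min_\pi L(\pi,r).
\end{equation}

\paragraph{Step 1: A maximizer exists.}
By \eqref{eq:F}, $F$ is upper semicontinuous, is finite wherever $\Phi$ is, and satisfies $F(r)\le L(\pi_E,r)\le-\psi(r)$. By coercivity it attains a finite maximum $\ell$ at some $r^*$. Put $Q^*=(\T^*)^{-1}r^*$ and $\pi^*=\hat\pi(r^*)=\pi_{Q^*}$, so that $r^*=\T^{\pi^*}Q^*$.

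\paragraph{Step 2: It is a saddle point of $L$.}
Fix $r$ with $\Phi(r)>-\infty$. For $t\in(0,1)$, let $r_t=(1-t)r^*+tr$ and $\pi_t=\hat\pi(r_t)$. By \eqref{eq:F} and the concavity of $L(\pi_t,\cdot)$,
\[
\ell\;\ge\;F(r_t)\;=\;L(\pi_t,r_t)\;\ge\;(1-t)L(\pi_t,r^*)+tL(\pi_t,r)\;\ge\;(1-t)\ell+tL(\pi_t,r).
\]
Thus $L(\pi_t,r)\le\ell$. Letting $t\to0$ gives $L(\pi^*,r)\le\ell$, which is also trivially true when $\Phi(r)=-\infty$. Together with \eqref{eq:F}, this yields
\begin{equation}\label{eq:saddle}
L(\pi^*,r)\;\le\;\ell\;\le\;L(\pi,r^*)\qquad\text{for all }r\text{ and }\pi.
\end{equation}

\paragraph{Step 3: The inequalities are strict.}
The function $L(\pi^*,\cdot)$ is strictly concave on its domain, so the left inequality in \eqref{eq:saddle} is strict for $r\ne r^*$.

If the right one is an equality, then \eqref{eq:L} shows that $\pi=\pi^*$ at every state visited by $\pi$. Since $\pi^*$ gives every action positive probability, the set of these states contains the support of $p_0$ and is closed under every possible transition. It therefore contains every state the expert visits, which is all of $\mathcal S$. So $\pi=\pi^*$. In summary,
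\begin{equation}\label{eq:unique}
L(\pi,r^*)\le L(\pi^*,r)\quad\Longrightarrow\quad(\pi,r)=(\pi^*,r^*).
\end{equation}
Any saddle point $(\pi,r)$ of $L$ satisfies the premise, which proves (a). Also $F(r)\le L(\pi^*,r)<\ell$ for $r\ne r^*$, so $Q^*$ is the only maximizer of $\J^*$.

\paragraph{Step 4: Passing to $Q$-functions.}
Since $\T^\pi$ is onto, $\sup_Q\J(\pi,Q)=\sup_rL(\pi,r)$. This equals $\ell$ at $\pi^*$ and exceeds $\ell$ elsewhere, which proves (b).

Next, $r^*$ takes values in $\Rphi$. Otherwise we could lower one of its coordinates so as to increase $\Phi$ strictly (as $\rho_E>0$) without increasing $\E_{\rho_{\pi^*}}[r]$, contradicting \eqref{eq:saddle}. So $(\pi^*,Q^*)\in\F$. By \eqref{eq:saddle} and Proposition~\ref{prop:inner},
\[
\J(\pi^*,Q)\le\ell=\J(\pi^*,Q^*)\le\J(\pi,Q^*)\qquad\text{for all }Q\text{ and all }(\pi,Q^*)\in\F.
\]

Conversely, let $(\pi,Q)$ be a saddle point on $\F$ or on $\Pi\times\Omega$, and put $Q'=(\T^\pi)^{-1}r^*$. The pair $(\pi,Q')$ is in $\F$, and $(\pi_Q,Q)$ is in $\F$ whenever $(\pi,Q)$ is. In either case,
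\[
L(\pi,r^*)=\J(\pi,Q')\le\J(\pi,Q)\le\J(\pi_Q,Q)=F(\T^*Q)\le L(\pi^*,\T^*Q).
\]
By \eqref{eq:unique}, $\pi=\pi^*$ and $Q=Q^*$. This proves (c).

If $\phi$ is non-decreasing, then $\F=\Pi\times\Omega$ and $\min_\pi\J(\pi,\cdot)=\J^*$, so (d) follows from (a)--(c). \qed

\section{Proofs for Section~\ref{sec:choice}}
\label{app:B}

\paragraph{Proof for Proposition~\ref{prop:counter}.}
(a) Let $u$ be the uniform policy. For all $r$ and $\pi$,
\[
L(u,r)=-\log n-c\,\E_u[r^2]\;\le\;-\log n\;\le\;-H(\pi)=L(\pi,0).
\]
So $\pi^*=u$, $r^*=0$ and $\ell=-\log n$. For a deterministic $\pi$ we have $D^\pi_{Q^*}=\log n$, so $\T^\pi Q^*$ is the constant $\gamma\log n$. Therefore
\[
\J(\pi,Q^*)=-c\gamma^2(\log n)^2<-\log n=\J(\pi^*,Q^*).
\]
Thus $(\pi^*,Q^*)$ is not a saddle point on $\Pi\times\Omega$, and by Theorem~\ref{thm:main}(c) no other pair is. For $Q\ne Q^*$ we have $\min_\pi\J(\pi,Q)\le\J^*(Q)<\ell$ as well.

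(b) Take $Q=(q+t,q-t)$ and $h(t)=\log(2\cosh t)$, so that $V^*_Q=q+h(t)$. By \eqref{eq:J},
\[
\J^*(Q)=-h(t)-ct^2-c\big((1-\gamma)q-\gamma h(t)\big)^2.
\]
The second derivative in $t$ at $0$ is $-1-2c+2c\gamma\big((1-\gamma)q-\gamma\log2\big)$, which is positive for large $q$. \qed

\end{document}
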